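# Distributed Batch Actor-Critic on N States Needs a Memory of N²/4 + O(N) Samples in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study actor-critic methods that compute each policy update from a memory of $T$ consecutive samples, overwrite the memory, and retain only the policy parameter. We ask how large $T$ must be for almost sure convergence to stationary points on every ergodic plant with $N$ states and finitely many actions. In the worst case over discount factors and smooth policy classes, the answer is $N^2/4+O(N)$. The lower bound covers every such update that is Lipschitz in the parameter, including centralized ones, and holds for a horizon polynomial in $N$. The upper bound is attained by a distributed update whose conditional mean is exactly a positive multiple of the policy gradient.

## 1. INTRODUCTION

In distributed multi-agent reinforcement learning (MARL), agents with private rewards improve a joint policy by communicating with their neighbors, as in Zhang et al. (2018). Heredia and Mou (2019) train the critic for this task on a memory of $T$ samples, using the method of Wai et al. (2018). Their theorem asserts convergence to a neighborhood of a stationary point under two main conditions: the bias of the linear approximation is small, and $T$ is large enough for the empirical feature matrices to have full rank. One may hope to remove the second condition with a better critic, because the actor averages over infinitely many memories and the law of one transition already identifies the plant.

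Earlier work does not appear to decide this. Least-squares critics are biased on finite data (Grünewälder and Obermayer, 2011). Truncated returns need a length that grows with the horizon or the mixing time (Metelli et al., 2023). Regenerative and random-horizon estimators use segments of unbounded length (Marbach and Tsitsiklis, 2001; Zhang et al., 2020). Di-Castro Shashua et al. (2022) prove convergence with a finite replay buffer, but their critic carries parameters from one buffer to the next.

In this paper we show that, when only the policy parameter is carried over, no critic succeeds on all $N$-state plants with $T\le\lfloor (N-4)^2/4\rfloor$. We also give a distributed critic that succeeds with $T=\lfloor N^2/4\rfloor+3N+1$, whatever the horizon and the mixing time. We know of no earlier lower bound on $T$ that covers all such updates, and of no earlier sufficient $T$ that depends on $N$ alone.

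Two ideas are borrowed. The lower bound adapts the tensor-product dual constructions for the OR function of Sherstov (2014) and Bun and Thaler (2015), which continue the work of Minsky and Papert (1969). Here travel time limits how many coordinates a monomial can contain, and the stationary distribution adds a non-polynomial term that must also be cancelled. The upper bound multiplies by a determinant to remove the bias of a matrix inversion, as in Dereziński and Mahoney (2019) and, for natural policy gradients, arXiv:2612.39511. Those works use independent samples, whereas we must read the determinant from one trajectory.

*Notation.* We write $\delta_z$ for the unit mass at $z$ and $\otimes$ for the product of measures. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the total variation of a signed measure. The constant $C$ may change from line to line.

## 2. PROBLEM FORMULATION

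Consider $m$ agents on a connected undirected graph, acting on a plant with $N\ge2$ states and an unknown transition kernel $q(y|x,u)$. Agent $i$ observes the state $x$ and draws $u_i$ from a finite set with probability $\pi_{\theta_i}(x,u_i)$, where $\theta_i\in\Theta_i$. It receives a private reward $r_i(x,u)$. Let
$$R=\frac1m\sum_i r_i,\qquad \pi_\theta=\prod_i\pi_{\theta_i},\qquad \Theta=\prod_i\Theta_i .$$
Let $P_\theta$ and $R_\theta$ be the transition matrix and the mean reward vector under $\pi_\theta$, and let $\mu_\theta$ be the stationary distribution. For a discount factor $\gamma\in(0,1)$ and a given state $x^*$, the objective is
$$J(\theta)=V_\theta(x^*),\qquad V_\theta=(I-\gamma P_\theta)^{-1}R_\theta .$$
The action-value function is denoted by $Q_\theta$. The stationary set and the normalized loss are
$$\mathcal S=\{\theta\in\Theta:\nabla J(\theta)^\top(\theta'-\theta)\le0\ \ \forall\theta'\in\Theta\},\qquad \mathcal L(\theta)=(1-\gamma)\big(\max_\Theta J-J(\theta)\big).$$

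Learning proceeds in stages. In stage $k$ the agents apply $\pi_{\theta(k)}$ for $T\ge1$ steps, starting where the previous stage ended. This fills the memory
$$\omega(k)=\big(x(0),u(0),r(0),\dots,x(T-1),u(T-1),r(T-1),x(T)\big),$$
where $r(t)$ lists all local rewards. A **memory-$T$ update** is a recursion
$$\theta(k+1)=\Gamma\big(\theta(k)+\beta(k)F(\theta(k),\omega(k))\big).\tag{1}$$
Here $\Gamma$ is the Euclidean projection onto $\Theta$, and $F$ is any function that is Lipschitz in $\theta$ for each $\omega$. The function $F$ may depend on $N$, $\gamma$ and the policy class. Its *drift* is
$$f(\theta)=\mathbb E\big[F(\theta,\omega)\,\big|\,x(0)\sim\mu_\theta\big].$$

One example is to minimize the empirical projected Bellman errors of Heredia and Mou (2019) on the memory and then take an actor step, with any rule for rank-deficient memories. Truncated REINFORCE is another. A critic that retains information across stages is not of the form (1), and our lower bounds do not apply to it.

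The **problem** is to find $T^*(N)$, the least $T$ with the following property. For every $\gamma$ and every policy class, some memory-$T$ update, with some step sizes and initial value, achieves
$$\operatorname{dist}(\theta(k),\mathcal S)\to0\quad\text{almost surely}\tag{2}$$
on all $N$-state plants. Policies, plants and step sizes are subject to (A1)–(A4) in Section 4.

## 3. THE UPDATE

In this section we construct the update used for the upper bound. The mean of a function of the memory, given $x(0)$, is a polynomial in the transition probabilities, whereas $\nabla J$ is a rational function. We therefore estimate $\nabla J$ times a positive polynomial.

### 3.1 Critic Training

A *walk* is any finite sequence of states. A *cycle family* $\mathcal C$ is a possibly empty set of vertex-disjoint simple directed cycles, with loops allowed. We write $\#\mathcal C$ for its number of cycles. For a walk or a cycle family, $|\cdot|$ is its number of steps and $P_\theta(\cdot)$ is the product of their transition probabilities.

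Fix an integer $\ell$ and let $T=\ell+2N$. A *pattern* $\xi=(w,a,\mathcal C,\mathcal C')$ consists of:

- a walk $w$ with $|w|\le\ell$ that visits every state and ends at $x^*$;
- a simple path $a$ that starts at $x^*$, possibly with no steps;
- a cycle family $\mathcal C$ that is vertex-disjoint from $a$;
- an arbitrary cycle family $\mathcal C'$.

Order the states. Insert each cycle of $\mathcal C$ and $\mathcal C'$ into $w$ at the first visit of $w$ to the smallest state of that cycle, with $\mathcal C$ first in case of a tie. Then append $a$. This gives a single walk $W_\xi$ with $n_\xi\le \ell+(N-1)+N=T-1$ steps.

Give step $t<n_\xi$ of this walk the mark $\varepsilon_\xi(t)=1$ if it comes from $a$ or $\mathcal C$, the mark $-1$ if it comes from $\mathcal C'$, and the mark $0$ if it comes from $w$. Set $\varepsilon_\xi(n_\xi)=1$ and $\varepsilon_\xi(t)=0$ for $t>n_\xi$.

For $0\le t<T$, agent $i$ computes
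$$A_i(t)=\sum_{\xi:\ (x(0),\dots,x(n_\xi))=W_\xi}(-1)^{\#\mathcal C+\#\mathcal C'}\gamma^{|a|+|\mathcal C|+|\mathcal C'|}\,\varepsilon_\xi(t)\,r_i(x(n_\xi),u(n_\xi)).\tag{3}$$
This uses only the observed states and the agent's own rewards. In stage $k$, the agents then average these vectors with their neighbors for at least $k$ rounds, using Metropolis weights. We denote the result by $\hat A_i(t)$. We also allow exact averaging, $\hat A_i=\bar A:=\frac1m\sum_j A_j$.

### 3.2 Actor Training

Let $\psi_i(t)=\nabla_{\theta_i}\log\pi_{\theta_i}(x(t),u_i(t))$, and let $\Gamma_i$ be the projection onto $\Theta_i$. Agent $i$ sets
$$\theta_i(k+1)=\Gamma_i\Big(\theta_i(k)+\beta(k)\sum_{t=0}^{T-1}\hat A_i(t)\psi_i(t)\Big).\tag{4}$$
With exact averaging this is the memory-$T$ update with $F=\sum_t\bar A(t)\psi(t)$, where $\psi$ stacks the $\psi_i$.

## 4. MAIN RESULT

We use the following assumptions.

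**(A1)** Each $\Theta_i$ is compact and convex, and $\pi_{\theta_i}$ is positive and twice continuously differentiable on a neighborhood of it.

**(A2)** $P_\theta$ is irreducible and aperiodic for all $\theta\in\Theta$.

**(A3)** All rewards lie in $[0,1]$.

**(A4)** The step sizes are deterministic, positive and nonincreasing, with $\sum\beta(k)=\infty$ and $\sum\beta(k)^2<\infty$.

**Theorem 1.** *Let $N\ge7$, $T\ge1$, $M=1000\max\{N,T\}$ and $\gamma=1-M^{-5}$. Let agent 1 play $u_1=1$ with probability $\theta\in\Theta=[0.01,0.99]$ and $u_1=0$ otherwise, and let any other agents have a single action.*

*In each case below there is a finite family of $N$-state plants that satisfy (A2) and (A3) and share their rewards and their set of possible transitions. On each plant $J'$ has a constant sign $\sigma\in\{1,-1\}$, and the following holds for every memory-$T$ update.*

*(a) Let $T\le\lfloor(N-4)^2/4\rfloor$. For any initial condition and any step sizes satisfying (A4), there is a plant on which, with positive probability, $\mathcal L(\theta(k))\ge1/5$ for all large $k$. Moreover, there are a plant, a value $\theta(0)\in(0.49,0.51)$ and a constant $C$, all independent of the step sizes, such that under (A4)*
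$$\mathbb P\big(\mathcal L(\theta(k))\ge1/5\text{ for all }k\big)\ge1-C\Big(\sum_k\beta(k)^2\Big)^{1/2}.$$

*(b) Let $T\le N-5$. The conclusions of (a) hold, and eight fixed features represent $Q_\theta$ exactly on all plants of the family and for all $\theta$. Seven fixed features do the same for $V_\theta$.*

*(c) Let $N\ge14$ and let $T$ be arbitrary. For every $\theta$, with the minimum and maximum taken over the family,*
$$\min\ \sigma f(\theta)\le N^{13-N}\max|f(\theta)|.$$

**Theorem 2.** *Assume (A1)–(A4), and let $\ell=\lfloor(N+2)^2/4\rfloor$ and $T=\ell+2N$. For every $\gamma\in(0,1)$ and every initial condition, the update (3)–(4) achieves (2). If $P_\theta(x,y)>0$ implies $P_\theta(y,x)>0$, the same holds with $\ell=2N-2$ and $T=4N-2$.*

In Theorem 1 the only stationary point is the maximizer. Hence, for $N\ge7$,
$$\lfloor N^2/4\rfloor-2N+5\ \le\ T^*(N)\ \le\ \lfloor N^2/4\rfloor+3N+1 .$$

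**Remark:** In parts (a) and (b) no memory visits all states, and the rank condition of Heredia and Mou (2019) fails. So these parts do not contradict their theorem. They show that no update of the form (1) allows that condition simply to be deleted. Part (b) shows that, uniformly in $\gamma$, the memory cannot be bounded in terms of the number of features, even when the approximation error is zero. Part (c) shows that for every $T$ there is a horizon polynomial in $N$ and $T$ at which a correctly signed drift must be exponentially weaker on some plants than on others. Theorem 2 makes no claim about speed or computational cost.

To prove Theorem 1 we need a family of plants and four lemmas. Choose $K,L\ge2$ with $N=K+L+3$. The states are $x^*$, $z_0$, $z_1$, a corridor $c_1,\dots,c_L$, and branches $b_1,\dots,b_K$. Every agent receives reward $1$ on the branches, $1/2$ at $z_1$, and $0$ elsewhere. The transitions are as follows.

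| From | To |
|---|---|
| $x^*$ | $c_1$ if $u_1=1$, and $z_1$ if $u_1=0$ |
| $c_1$ | $z_0$ with probability $1/M$, otherwise $c_2$ |
| $c_l$, $1<l<L$ | $c_{l+1}$ |
| $c_L$ | each $b_j$ with probability $p_j/K$, otherwise $c_1$ |
| $b_j$ | $c_1$ with probability $s_j$, otherwise $b_j$ |
| $z_0$ | $z_1$ with probability $M^{-6}$, otherwise $z_0$ |
| $z_1$ | $x^*$ and $c_1$ with probability $M^{-6}/2$ each, otherwise $z_1$ |

A plant is specified by the *types* $(p_j,s_j)$ of its branches. We allow three kinds:

- the *trap* $\tau=(1/2,M^{-6})$;
- the *decoy* $(M^{-2},M^{-10})$;
- *ordinary* types, with $p\in\{1/2,M^{-2}\}$ and $s\in[M^{-3},1/2]$.

All these plants have the same possible transitions and satisfy (A2) and (A3). Set $\sigma=1$ if some branch is a trap, and $\sigma=-1$ otherwise. Decoys barely affect the value. Their purpose is to keep the stationary distribution from revealing the traps.

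**Lemma 1.** *On $\Theta$ we have $\sigma(1-\gamma)J'\ge0.48$. Consequently $\mathcal L(\theta)\ge1/5$ whenever $\sigma(\theta-1/2)\le0.01$.*

*Proof.* Let $v=(1-\gamma)V_\theta$. Then $v(x)$ is the expected reward at an independent geometric time of mean at most $M^5$. The states $z_0$, $z_1$ and the traps are left with probability $M^{-6}$ per step. At these states, $v$ is therefore within $1/M$ of the reward.

Start at $c_1$, and let $\vartheta$ be the first time in $z_0$, a trap or a decoy. Split the time before $\vartheta$ into rounds at the visits to $c_1$. A round has mean length at most $L+M^3$ and ends in $z_0$ with probability $1/M$. Thus $\mathbb E\vartheta\le2M^4$, and
$$|v(c_1)-\mathbb E\,v(x(\vartheta))|\le\mathbb E[1-\gamma^\vartheta]\le2/M .$$

A round ends in a decoy with probability at most $M^{-2}$. If $\sigma=-1$, then $x(\vartheta)=z_0$ with probability at least $1-1/M$, so $v(c_1)\le4/M$. If $\sigma=1$, a round ends in a trap with probability at least $(1-1/M)/(2K)$. Then $x(\vartheta)$ is a trap with probability at least $1-3K/M\ge0.997$, so $v(c_1)\ge0.997-3/M$. In both cases $\sigma(v(c_1)-v(z_1))\ge0.49$.

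Only row $x^*$ of $P_\theta$ depends on $\theta$, so
$$J'=\gamma\,(I-\gamma P_\theta)^{-1}(x^*,x^*)\,\big(V_\theta(c_1)-V_\theta(z_1)\big).$$
The diagonal entry is at least $1$, which proves the first claim. The second follows because such a $\theta$ is at distance at least $0.48$ from the maximizer, and $0.48^2>1/5$. ∎

Let $\mathcal H$ be the span of $p/s$ and the monomials $p^ds^e$ with $d\ge0$ and $0\le e\le T$. Let $\mathcal H^{\otimes K}$ be the span of the products $\prod_jh_j(p_j,s_j)$ with $h_j\in\mathcal H$. Put $Z=1/\mu_\theta(c_L)$.

**Lemma 2.** *We have $1\le Z\le2M^8$. For fixed $F$ and $\theta$, the quantity $Zf(\theta)$, as a function of the types, belongs to $\mathcal H^{\otimes K}$. If $T\le(K-1)L$, it is also a sum of functions that each depend on at most $K-1$ of the types.*

*Proof.* The balance equations give the following values of $\tilde\mu=Z\mu_\theta$:
$$\tilde\mu(b_j)=\frac{p_j}{Ks_j},\qquad\tilde\mu(c_1)=\frac M{M-1},\qquad\tilde\mu(c_l)=1\quad(l\ge2),$$
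$$\tilde\mu(z_0)=\frac{M^6}{M-1},\qquad\tilde\mu(x^*)=\frac1{(1+\theta)(M-1)},\qquad\tilde\mu(z_1)=2M^6\tilde\mu(x^*).$$
Their sum is $Z$, and $p_j/s_j\le M^8$, so the bounds on $Z$ follow. Next,
$$Zf(\theta)=\sum_\omega F(\theta,\omega)\,\tilde\mu(x(0))\prod_{t<T}\pi_\theta(x(t),u(t))\,q(x(t+1)|x(t),u(t)),$$
where the finite set of possible memories is the same for all plants. The types enter only through $\tilde\mu(b_j)$ and the transitions out of $B=\{c_L,b_1,\dots,b_K\}$.

A memory that stays in $b_j$ throughout contributes a multiple of $p_j(1-s_j)^T/s_j$, which lies in $\mathcal H$. If a memory starts in $b_j$ and leaves it, the exit probability cancels the factor $1/s_j$. So every other memory contributes a polynomial of degree at most $T$ in each $s_j$. This proves the second claim.

Call a maximal interval of times $t\in\{0,\dots,T-1\}$ with $x(t)\in B$ a *run*. A run meets at most one branch. Its factor, including $\tilde\mu(x(0))$ if the run contains time $0$, is either a function of one type or equal to $1-\sum_jp_j/K$. In both cases it is a sum of functions of one type each.

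Between two runs the trajectory passes through $c_1,\dots,c_{L-1}$. Hence $K$ runs require $T\ge K+(K-1)(L-1)=(K-1)L+1$. For smaller $T$ there are at most $K-1$ runs, and expanding the product of their factors proves the last claim. ∎

**Lemma 3.** *There are finitely supported nonnegative measures $\lambda_0,\lambda_1$ on the non-trap types, with $\|\lambda_1\|\le1/M$, such that $\delta_\tau+\lambda_1$ and $\lambda_0$ give the same integral to every function in $\mathcal H$.*

*Proof.* Let $h=M^{-3}$, and let $g$ be a polynomial of degree at most $T$. The Markov brothers' inequality gives $\max_{[0,1/2]}|g'|\le4T^2\max_{[0,1/2]}|g|$. Since $4hT^2\le1/2$, it follows that $\max_{[0,1/2]}|g|\le2\max_{[h,1/2]}|g|$. Therefore, for $0<s\le h$,
$$|g(s)-g(h)|\le8hT^2\max_{[h,1/2]}|g|\le\frac1{2M}\max_{[h,1/2]}|g| .$$
By the Hahn–Banach and Carathéodory theorems, there is a finitely supported signed measure $\varrho_s$ on $[h,1/2]$, with $\|\varrho_s\|\le1/(2M)$, such that $g(s)-g(h)=\int g\,d\varrho_s$ for all such $g$.

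The measure $D_{p,s}=\delta_p\otimes(\delta_s-\delta_h-\varrho_s)$ annihilates all the monomials in $\mathcal H$. Its integral of the remaining generator is
$$I_{p,s}=p\Big(\frac1s-\frac1h-\int\frac{d\varrho_s(s')}{s'}\Big),$$
which lies in $[p/(2s),\,p/s]$ when $s\le h/4$. Hence $\kappa=I_{1/2,M^{-6}}/I_{M^{-2},M^{-10}}$ lies in $(0,M^{-2}]$. The measure
$$D_{1/2,M^{-6}}-\kappa D_{M^{-2},M^{-10}}=:\delta_\tau-\delta_{(1/2,h)}+\varrho$$
annihilates $\mathcal H$. Here $\varrho$ is supported on non-trap types, and $\|\varrho\|\le1/(2M)+3\kappa\le1/M$. Take $\lambda_1=\varrho^+$ and $\lambda_0=\delta_{(1/2,h)}+\varrho^-$. ∎

The next lemma uses the standard Poisson equation argument of Benveniste et al. (1990).

**Lemma 4.** *Fix $F$ and a plant, and suppose $f\le0$ on $[\theta_-,\theta_+]$, where $0.01<\theta_-<\theta_+<0.99$. There is a constant $C$ with the following property for all step sizes satisfying (A4) and all $k_0$. Given any history with $\theta(k_0)\le\theta_-$, the probability that $\theta(k)>\theta_+$ for some $k>k_0$ is at most $C\zeta$, where $\zeta^2=\sum_{k\ge k_0}\beta(k)^2$.*

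*Proof.* By enlarging $C$ we may assume that $\zeta\le1$ and that every step from stage $k_0$ on moves $\theta$ by at most $\alpha=(\theta_+-\theta_-)/3$.

Let $y_k$ be the first state of stage $k$, let $S_\theta$ be the $T$-th power of $P_\theta$, and let $\bar F_\theta(y)=\mathbb E[F(\theta,\omega)|x(0)=y]$. By (A2), the vector
$$g_\theta=(I-S_\theta+\mathbf 1\mu_\theta^\top)^{-1}(\bar F_\theta-f(\theta)\mathbf 1)$$
is well defined and Lipschitz in $\theta$. It solves $g_\theta-S_\theta g_\theta=\bar F_\theta-f(\theta)\mathbf 1$. Hence
$$e_k:=F(\theta(k),\omega(k))-f(\theta(k))=e_k'+g_{\theta(k)}(y_k)-g_{\theta(k)}(y_{k+1}),$$
where $e'_k$ is a bounded martingale difference.

Apply Doob's inequality to $\sum\beta(k)e_k'$. Summation by parts bounds the weighted sums of the other two terms by $C(\beta(k_0)+\zeta^2)$. Together these give
$$\mathbb E\sup_{k_0\le k_1\le k_2}\Big|\sum_{k=k_1}^{k_2}\beta(k)e_k\Big|\le C\zeta .$$
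So the supremum is at most $\alpha$, except with probability $C\zeta/\alpha$.

Suppose it is at most $\alpha$, and that the iterates first exceed $\theta_+$ at stage $k_2>k_0$. Let $k_1-1$ be the last earlier stage with $\theta\le\theta_-$. Then $\theta(k_1)\le\theta_-+\alpha$. For $k_1\le k<k_2$ the projection is inactive and $f(\theta(k))\le0$. Thus $\theta(k_2)\le\theta_-+2\alpha<\theta_+$, a contradiction. ∎

**Proof of Theorem 1:** Given $K$ and $L$, take all plants whose types lie in $\{\tau\}\cup\operatorname{supp}\lambda_0\cup\operatorname{supp}\lambda_1$. This finite family does not depend on $F$. With $\eta=\|\lambda_1\|$, define on it the measures
$$\chi=(\lambda_1-\eta\delta_\tau)^{\otimes K},\qquad\nu_+=(\lambda_1+\delta_\tau)^{\otimes K}-\chi,\qquad\nu_-=\lambda_0^{\otimes K}.$$
In the expansion of $\nu_+$, a term with $n$ factors $\delta_\tau$ has coefficient $1-(-\eta)^n$. This is zero for $n=0$ and positive otherwise. So $\nu_+$ is nonnegative and supported on plants with $\sigma=1$, while $\nu_-$ is nonnegative and supported on plants with $\sigma=-1$. Since $1\in\mathcal H$ and $\chi$ has total mass zero, both have mass $(1+\eta)^K\ge1$.

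By Lemma 3, the measures $(\lambda_1+\delta_\tau)^{\otimes K}$ and $\lambda_0^{\otimes K}$ agree on $\mathcal H^{\otimes K}$. By Lemma 2, for every $\theta$,
$$\int Z\,\sigma f(\theta)\,d(\nu_++\nu_-)=-\int Zf(\theta)\,d\chi.\tag{5}$$

*Part (c).* Take $L=2$ and $K=N-5$. We may assume that $\min\sigma f(\theta)>0$. The left side of (5) is then at least $2\min\sigma f(\theta)$. The right side is at most $2M^8(2/M)^K\max|f(\theta)|$. The claim follows from
$$M^8(2/M)^K=2^8(2/M)^{N-13}\le N^{13-N}.$$

*Parts (a) and (b).* For (a) take $K-1=\lfloor(N-4)/2\rfloor$ and $L=\lceil(N-4)/2\rceil$. For (b) take $K=2$ and $L=N-5$. In both cases $T\le(K-1)L$.

Each factor of $\chi$ has total mass zero, so $\chi$ annihilates every function that omits one of the types. By Lemma 2, the right side of (5) vanishes for every $\theta$.

We deduce that some plant has $\sigma f\le0$ on a nondegenerate interval $[\theta_-,\theta_+]\subset(0.49,0.51)$. If $\sigma f(\theta)<0$ for some plant and some $\theta\in(0.49,0.51)$, this follows from continuity. Otherwise (5) forces $f=0$ throughout $(0.49,0.51)$ on every plant in the support of $\nu_++\nu_-$.

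Call this plant $\mathcal P$. We treat the case $\sigma=1$; the other case follows by the reflection $\theta\mapsto1-\theta$. Lemma 4 with $k_0=0$ and $\theta(0)=\theta_-$, together with Lemma 1, gives the probability bound in (a).

Now fix any initial condition and step sizes, and let $\mathcal P'$ be a plant of the family with $\sigma=-1$. If on $\mathcal P'$ we have $\mathbb P(\theta(k)\le\theta_-)=0$ for all large $k$, then Lemma 1 shows that $\mathcal P'$ is the required plant.

Otherwise this probability is positive for arbitrarily large $k$. The two plants have the same possible finite histories, so it is also positive on $\mathcal P$ for these $k$. Choose such a $k_0$ with $C\zeta<1$. By Lemma 4, on $\mathcal P$ we have $\theta(k)\le\theta_+$ for all $k\ge k_0$ with positive probability. By Lemma 1, $\mathcal P$ is the required plant.

It remains to give the features in (b). We have $Q_\theta(x,u)=V_\theta(x)$ for $x\ne x^*$, and $V_\theta(c_l)=\gamma^{L-l}V_\theta(c_L)$ for $l\ge2$. Take the function equal to $\gamma^{L-l}$ at $c_l$ for $l\ge2$ and to zero elsewhere, together with the indicators of $z_0,z_1,c_1,b_1,b_2$. For $V_\theta$ add the indicator of $x^*$. For $Q_\theta$ add the indicators of the two state-action pairs at $x^*$. ∎

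Theorem 2 rests on the following identity.

**Lemma 5.** *Under the hypotheses of Theorem 2, there is a plant-dependent constant $c_0>0$ such that, for all $\theta$ and $y$,*
$$\mathbb E\Big[\sum_t\bar A(t)\psi(t)\,\Big|\,x(0)=y\Big]=c(\theta,y)\nabla J(\theta)\quad\text{with a scalar }c(\theta,y)\ge c_0 .$$

*Proof.* Let $\Delta=\det(I-\gamma P_\theta)\neq0$ and $U=\Delta J$. The cycle expansions of a determinant and its cofactors, in the form of the gain formula of Mason (1956), state that
$$\Delta=\sum_{\mathcal C'}(-1)^{\#\mathcal C'}\gamma^{|\mathcal C'|}P_\theta(\mathcal C'),\qquad U=\sum_{a,\mathcal C}(-1)^{\#\mathcal C}\gamma^{|a|+|\mathcal C|}\,Y_{a,\mathcal C}.$$
Here $a,\mathcal C,\mathcal C'$ range as in Section 3.1, and $Y_{a,\mathcal C}=P_\theta(a)P_\theta(\mathcal C)R_\theta(\text{last state of }a)$.

For a step from $x$, the mean of $\psi(t)\mathbf 1\{x(t+1)=x'\}$ is $\nabla P_\theta(x,x')$, and the mean of $\psi(t)R(x,u(t))$ is $\nabla R_\theta(x)$. Consider a pattern whose walk $w$ starts at $y$. By the Markov property and the product rule,
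$$\mathbb E\Big[\mathbf 1\{(x(0),\dots,x(n_\xi))=W_\xi\}\,R(x(n_\xi),u(n_\xi))\sum_t\varepsilon_\xi(t)\psi(t)\,\Big|\,x(0)=y\Big]$$
$$=P_\theta(w)\big(P_\theta(\mathcal C')\nabla Y_{a,\mathcal C}-Y_{a,\mathcal C}\nabla P_\theta(\mathcal C')\big).$$
Sum over the patterns with the coefficients in (3), and use $\Delta\nabla U-U\nabla\Delta=\Delta^2\nabla J$. This gives the identity with
$$c(\theta,y)=\Delta^2\sum_{w\text{ starting at }y}P_\theta(w).$$

By continuity and compactness, it remains to find one admissible $w$ of positive probability. The graph of possible transitions is strongly connected and does not depend on $\theta$. Let $d$ be its diameter, and take a shortest path with $d$ steps. Go from $y$ to its first state, traverse it, visit the other $N-d-1$ states in turn, and go to $x^*$. Each of these $N-d+2$ legs needs at most $d$ steps, and $d(N-d+2)\le\lfloor(N+2)^2/4\rfloor$. This is a variant of the known bound for closed spanning walks; see Chang and Tong (2013).

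If the graph is symmetric, a depth-first traversal of a spanning tree from $y$, exploring the direction of $x^*$ last, gives such a walk with at most $2N-2$ steps. ∎

**Proof of Theorem 2:** Metropolis averaging on a connected graph converges geometrically, and $A_i$ and $\psi_i$ are bounded. So (4) can be written as
$$\theta(k+1)=\Gamma\big(\theta(k)+\beta(k)(F_k+e_k)\big),$$
where $F_k$ is the bounded vector in Lemma 5 and $\|e_k\|\le C\rho^k$ for some $\rho<1$.

We use the Moreau envelope as in Davis and Drusvyatskiy (2019). Let $\Lambda>0$ be a Lipschitz constant of $\nabla J$ on $\Theta$, and define
$$\Phi(\theta)=\max_{\theta'\in\Theta}\big\{J(\theta')-\Lambda\|\theta'-\theta\|^2\big\}.$$
The maximand is strongly concave, so its maximizer $\hat\theta$ is unique and continuous in $\theta$. The continuous function $G(\theta)=\|\hat\theta-\theta\|$ vanishes only on $\mathcal S$. Moreover,
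$$(\hat\theta-\theta)^\top\nabla J(\theta)\ge J(\hat\theta)-J(\theta)-\tfrac\Lambda2G(\theta)^2\ge\tfrac\Lambda2G(\theta)^2 .$$
Using $\hat\theta(k)$ as a candidate in $\Phi(\theta(k+1))$, and the fact that $\Gamma$ is nonexpansive, we get
$$\Phi(\theta(k+1))\ge\Phi(\theta(k))+2\Lambda\beta(k)\big(\hat\theta(k)-\theta(k)\big)^\top F_k-C\big(\beta(k)^2+\beta(k)\rho^k\big).$$
By Lemma 5, the conditional mean of the middle term given the past is at least $c_0\Lambda^2\beta(k)G(\theta(k))^2$. Since $\Phi$ is bounded, taking expectations and summing gives
$$\sum_k\beta(k)G(\theta(k))^2<\infty\quad\text{almost surely.}\tag{6}$$

The function $G$ is uniformly continuous, $\|\theta(k+1)-\theta(k)\|\le C\beta(k)$, and $\sum\beta(k)=\infty$. Fix $\epsilon>0$. Whenever $G(\theta(k))\ge2\epsilon$, it follows that $G\ge\epsilon$ on a block of stages starting at $k$ whose step sizes sum to at least a fixed positive number. By (6), this happens only finitely often. Thus $G(\theta(k))\to0$, and (2) follows from the compactness of $\Theta$. ∎

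## 5. AN EXAMPLE

We illustrate Theorem 2 on a plant that can be solved by hand. There are two states, $x^*=1$, and the policy class is that of Theorem 1. In state 1, action $0$ pays $1/2$ and stays, while action $1$ pays nothing and moves to state 2 with probability $p$. State 2 pays $1$ and is left with probability $s$.

With $b=1-\gamma+\gamma s$, we have
$$\Delta=(1-\gamma)(b+\gamma\theta p),\qquad U=\tfrac12(1-\theta)b+\gamma\theta p,\qquad\Delta^2J'=\tfrac12(1-\gamma)\,b\,(\gamma p-b).$$
Take $s=1-\gamma=p/4$. Then $J'>0$, so action $1$ is better.

For any fixed $T$, the derivative of the $T$-step truncated return from $x^*$ tends to $-T/2$ as $p\to0$. Truncation therefore points the wrong way when $p$ is small. The transition graph is symmetric, so the update (3)–(4) with $T=6$ converges almost surely to the maximizer $\theta=0.99$ for every $p\in(0,1)$.

## 6. CONCLUSION

For actor-critic updates of the form (1) on ergodic $N$-state plants, the worst-case memory needed to converge to stationary points is $N^2/4+O(N)$. Below this threshold every such update can lose a fifth of the value range. Above it, a distributed update converges for every discount factor. The exact linear term remains open, as does the trade-off between the memory and the number of critic parameters retained between stages.

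## REFERENCES

Benveniste, A., Métivier, M., and Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.

Bun, M. and Thaler, J. (2015). Hardness amplification and the approximate degree of constant-depth circuits. In *ICALP*.

Chang, T.P. and Tong, L.D. (2013). The Hamiltonian numbers in digraphs. *Journal of Combinatorial Optimization*, 25.

Davis, D. and Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29(1).

Dereziński, M. and Mahoney, M.W. (2019). Distributed estimation of the inverse Hessian by determinantal averaging. In *NeurIPS*.

Di-Castro Shashua, S., Mannor, S., and Di-Castro, D. (2022). Analysis of stochastic processes through replay buffers. In *ICML*.

*Distributed natural policy gradients with Poissonized determinantal averaging* (2026). arXiv:2612.39511.

Grünewälder, S. and Obermayer, K. (2011). The optimal unbiased value estimator and its relation to LSTD, TD and MC. *Machine Learning*, 83.

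Heredia, P.C. and Mou, S. (2019). Distributed multi-agent reinforcement learning by actor-critic method. *IFAC PapersOnLine*, 52(20), 363–368.

Marbach, P. and Tsitsiklis, J.N. (2001). Simulation-based optimization of Markov reward processes. *IEEE Transactions on Automatic Control*, 46(2).

Mason, S.J. (1956). Feedback theory: further properties of signal flow graphs. *Proceedings of the IRE*, 44(7).

Metelli, A.M., Mutti, M., and Restelli, M. (2023). A tale of sampling and estimation in discounted reinforcement learning. In *AISTATS*.

Minsky, M. and Papert, S. (1969). *Perceptrons*. MIT Press.

Sherstov, A.A. (2014). Breaking the Minsky–Papert barrier for constant-depth circuits. In *STOC*.

Wai, H.T., Yang, Z., Wang, Z., and Hong, M. (2018). Multi-agent reinforcement learning via double averaging primal-dual optimization. In *NeurIPS*.

Zhang, K., Koppel, A., Zhu, H., and Başar, T. (2020). Global convergence of policy gradient methods to (almost) locally optimal policies. *SIAM Journal on Control and Optimization*, 58(6).

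Zhang, K., Yang, Z., Liu, H., Zhang, T., and Başar, T. (2018). Fully decentralized multi-agent reinforcement learning with networked agents. In *ICML*.
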